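\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\bx}{box}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}

\title{Three Voters Suffice for Planar $\ell_1$ and $\ell_\infty$ Peer Selection:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee is Condorcet-winning if no challenger is preferred to all of its members by a strict majority of the voters. De Azevedo and Hennebelle proved that, for finitely many voters in the plane under the $\ell_1$ or $\ell_\infty$ norm, some committee of at most three voters has this property against challengers placed anywhere. The core of their proof is a long case analysis showing that every finite planar set has a strong $1/2$-net of size at most three for axis-parallel rectangles.

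We give a short, elementary proof of both theorems. The only property of majorities that it uses is that any two of them intersect. We show that if any two members of a finite family of axis-parallel rectangles, not necessarily distinct, share a point of a finite set $V$, then at most three points of $V$ meet every member. This improves a bound of four due to Rao, and three is optimal for such families.
\end{abstract}

\section{Introduction}

A group that picks representatives from its own ranks would like its choice to survive a vote against any rival. A single representative may fail this test, because majority preferences can be cyclic. Elkind, Lang, and Saffidine~\cite{ELS} therefore proposed to look for a small \emph{Condorcet-winning set}: a committee such that no strict majority agrees on one rival whom they rank above the whole committee.

De Azevedo and Hennebelle~\cite{AH} studied this question for voters who are points in the plane and prefer nearer alternatives. In their \emph{strong peer selection} problem, the committee consists of voters, while the rival may be any point. Their main theorem says that three voters suffice under the $\ell_1$ and $\ell_\infty$ norms. It rests on a geometric fact: every finite planar set contains at most three points that together meet every axis-parallel rectangle holding more than half of the set.

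Their proof of this fact is quantitative. It cuts the plane into sixteen cells along the quartiles, distinguishes six patterns of empty central cells, and bounds the number of points in the surviving rectangles through nine lemmas and further subcases. We show that all of this counting can be dropped. It is enough to know that two majorities always have a voter in common.

\subsection{Our Results}

\noindent\textbf{Three points pierce rectangles that meet pairwise in a given set.}
Suppose that any two members of a finite family of axis-parallel rectangles, not necessarily distinct, share a point of a finite set $V \subseteq \R^2$. We prove that at most three points of $V$ meet every member; see Theorem~\ref{thm:piercing}. The proof takes about a page. From a supposed counterexample it constructs a box with no point of $V$ in its interior, and then two members whose intersection lies in that interior.

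\runin{Strong rectangular nets and strong peer selection.}
Applying this result to the bounding boxes of majorities gives the net theorem of~\cite{AH}; see Theorem~\ref{thm:net}. Their theorem on planar strong peer selection under the $\ell_1$ and $\ell_\infty$ norms follows; see Theorem~\ref{thm:peer}. We need no general-position assumption, and the proofs of these three theorems invoke no outside result.

\medskip
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:nets} contains the geometric argument, and Section~\ref{sec:peer} applies it to elections.

\subsection{Related work}

Song, Nguyen, and Lin~\cite{SNL} showed that every election has a Condorcet-winning set of size at most five. For planar elections with an arbitrary candidate set, Lassota, Vetta, and von Stengel~\cite{LVS} obtained four under the $\ell_1$ and $\ell_\infty$ norms. He~\cite{He} recently obtained three under the $\ell_2$ norm, by constructing weak $1/2$-nets of size three for convex sets. That proof also works with intersection properties of majorities, but it is topological, and its net points need not be input points.

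Ashok, Azmi, and Govindarajan~\cite{AAG} studied small strong nets for rectangles. They reached the threshold $9/16$ with three points and $1/2$ with four, and showed that two points cannot guarantee less than $5/9$. Their three-point net consists of a central point and one further point for each of two half-planes that it bounds~\cite[Thm.~5 and Lem.~7]{AAG}. Our net has the same shape. The difference is that we do not select the first point by counting; we show by contradiction that a suitable one exists.

Piercing boxes with points of a prescribed set is the subject of Halman's discrete Helly theorem~\cite{Halman} and of its $(p,q)$-versions~\cite{ES,GPR}. In the notation of that literature, Theorem~\ref{thm:piercing} states that $N(2,2,2) \leq 3$. Gangopadhyay, Polyanskii, and Rao~\cite{GPR} showed that $N(2,2,2) \geq 3$, and Rao~\cite[Thm.~1.4]{Rao} proved $N(2,2,2) \leq 4$ with the polytopal KKMS theorem. Rao's result is the closest to ours. That proof also places the origin at a common point of the rectangles, adds distant auxiliary points on the axes, and ends with a bipartite matching. Ours needs no topology and saves one point.

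\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Peer selection.}
Fix a norm on $\R^2$ and a nonempty finite set of voters $V \subseteq \R^2$. A \emph{majority} is a set $W \subseteq V$ with $|W| > |V|/2$. Given a nonempty committee $S \subseteq V$, a challenger $c \in \R^2$ \emph{captures} a voter $v$ if $\|v - c\| < \|v - s\|$ for every $s \in S$. Strong peer selection asks for a small committee against which no $c \in \R^2$ captures a majority. Such a committee is in particular a Condorcet-winning set in ordinary peer selection, where the challenger must belong to $V$.

\runin{Rectangles and half-planes.}
A \emph{rectangle} is a product of two nonempty compact intervals, so it may be a segment or a point. We write $\bx(W)$ for the smallest rectangle containing a nonempty finite set $W$. All \emph{half-planes} are open and bounded by a horizontal or vertical line. A set \emph{pierces} a family if it meets every member.

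\runin{Strong $\varepsilon$-nets.}
A \emph{strong rectangular $\varepsilon$-net} for a finite set $V \subseteq \R^2$ is a subset of $V$ that meets every rectangle containing more than $\varepsilon |V|$ points of $V$. Allowing open or unbounded rectangles changes nothing, since each of them contains the bounding box of its points of $V$. As in~\cite{AH}, $\varsigma_k^{\calR}$ denotes the infimum of the $\varepsilon$ for which every nonempty finite $V$ has such a net of size at most $k$.

\section{Strong Rectangular \texorpdfstring{$\varepsilon$}{epsilon}-nets}
\label{sec:nets}

Our goal in this section is the following theorem.

\begin{theorem}[{\cite[Thm.~3.1]{AH}}]
\label{thm:net}
Every nonempty finite set $V \subseteq \R^2$ has a strong rectangular $1/2$-net of size at most three. Hence $\varsigma_3^{\calR} \leq 1/2$.
\end{theorem}

We derive it from a statement in which sizes of sets play no role.

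\begin{theorem}
\label{thm:piercing}
Let $V \subseteq \R^2$ be finite, and let $\calF$ be a finite family of rectangles such that $R \cap R' \cap V \neq \varnothing$ for all $R, R' \in \calF$, including $R = R'$. Then at most three points of $V$ pierce $\calF$.
\end{theorem}

The proof uses the following observation twice.

\begin{observation}
\label{obs:table}
If each row and each column of a $2 \times 2$ table has a marked cell, then two diagonally opposite cells are marked.
\end{observation}

\begin{proof}
Otherwise each diagonal has an unmarked cell, and these two cells form a row or a column.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:piercing}]
Suppose that no set of at most three points of $V$ pierces $\calF$. The projections of the members onto either axis are pairwise intersecting intervals, so they all contain the largest left endpoint. The members therefore have a common point $o$, which we take as the origin. Add to $V$ one point on each of the four half-axes, so far away that it lies in no member. This affects neither the hypothesis nor our supposition.

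Call a half-plane $H$ \emph{hard} if, for every $v \in V$, some member of $\calF$ contained in $H$ misses $v$. A half-plane that contains a hard half-plane is itself hard.

\runin{Step 1: Every $q \in V$ lies on the boundary of a hard half-plane $H(q)$ that contains $o$.}
Four half-planes have $q$ on their boundary, and at most two of them contain $o$. A member that misses $q$ lies in one of the four, and that one contains $o$ because the member does. If none of those containing $o$ were hard, then each would have a point of $V$ common to all the members inside it. Together with $q$, these at most two points would pierce $\calF$.

\runin{Step 2: An empty box.}
Let $B = \bigcap_{q \in V} H(q)$. This is a product of two open intervals that contains $o$ and no point of $V$. It is bounded, since it omits the four added points. Thus $B = (x_W, x_E) \times (y_S, y_N)$ is the intersection of the half-planes
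\[
H_N = \{y < y_N\}, \qquad H_S = \{y > y_S\}, \qquad H_E = \{x < x_E\}, \qquad H_W = \{x > x_W\}.
\]
Each of these is one of the $H(q)$, and so is hard.

Now push the four sides of $B$ outward, one after another, stopping each as soon as it contains a point of $V$, endpoints included. Each side stops at the latest when it reaches the added point on the half-axis that it crosses. We keep the same notation for the enlarged box and its half-planes. The open box $B$ still contains no point of $V$, the four half-planes are still hard, and now every side of $B$ contains a point of $V$.

The axes cut the closure of $B$ into four closed quarters, which form a $2 \times 2$ table. Mark the quarters that contain a point of $V$. The top and bottom sides give a mark in each row, and the left and right sides give a mark in each column. By Observation~\ref{obs:table}, two opposite quarters are marked. After a reflection, we may assume that the northwest quarter contains a point $a \in V$ and the southeast quarter contains a point $b \in V$; see Figure~\ref{fig:box}(a).

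A member contained in neither $H_N$ nor $H_W$ reaches the lines $y = y_N$ and $x = x_W$. Since it also contains $o$, it contains the whole northwest quarter, and hence $a$. The southeast quarter behaves in the same way. Therefore,
\begin{equation}
\label{eqn:miss}
\begin{aligned}
&\text{every member that misses $a$ lies in $H_N$ or in $H_W$, and} \\
&\text{every member that misses $b$ lies in $H_S$ or in $H_E$.}
\end{aligned}
\end{equation}

\runin{Step 3: Two members that meet only inside $B$.}
Consider the table
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|}
\hline
H_N \cap H_S & H_N \cap H_E \\
\hline
H_W \cap H_S & H_W \cap H_E \\
\hline
\end{array}
\]
and mark a cell if its region contains a member of $\calF$. Being hard, each of $H_N$ and $H_W$ contains a member that misses $b$. By~\eqref{eqn:miss}, that member also lies in $H_S$ or in $H_E$, so each row has a mark. Likewise, each of $H_S$ and $H_E$ contains a member that misses $a$, and that member also lies in $H_N$ or in $H_W$, so each column has a mark.

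By Observation~\ref{obs:table}, two opposite cells contain members $R$ and $R'$. Opposite cells involve all four half-planes, so
\[
R \cap R' \subseteq H_N \cap H_S \cap H_E \cap H_W = B;
\]
see Figure~\ref{fig:box}(b) and~(c). But $R \cap R'$ contains a point of $V$ and $B$ does not, a contradiction.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1cm, y=1cm, font=\small,
    pt/.style={circle, fill=black, inner sep=1.4pt},
    org/.style={circle, draw=black, fill=white, inner sep=1.2pt}]
  \begin{scope}
    \fill[black!12] (-1.2,0) rectangle (0,0.9);
    \fill[black!12] (0,-0.9) rectangle (1.2,0);
    \draw[black!45] (-1.8,0) -- (1.8,0);
    \draw[black!45] (0,-1.4) -- (0,1.4);
    \draw[dashed, thick] (-1.2,-0.9) rectangle (1.2,0.9);
    \node[pt, label=above:$a$] at (-0.7,0.9) {};
    \node[pt, label=right:$b$] at (1.2,-0.55) {};
    \node[pt] at (-1.2,0.4) {};
    \node[pt] at (-0.5,-0.9) {};
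    \node[org, label=above right:$o$] at (0,0) {};
    \node at (0,-1.85) {(a)};
  \end{scope}
  \begin{scope}[xshift=4.9cm]
    \filldraw[fill=blue, fill opacity=0.12, draw=blue!70!black] (-1.8,-0.45) rectangle (1.8,0.5);
    \filldraw[fill=orange, fill opacity=0.18, draw=orange!80!black] (-0.5,-1.4) rectangle (0.6,1.4);
    \draw[dashed, thick] (-1.2,-0.9) rectangle (1.2,0.9);
    \node[org] at (0,0) {};
    \node at (-1.5,0) {$R$};
    \node at (0.05,1.15) {$R'$};
    \node at (0,-1.85) {(b)};
  \end{scope}
  \begin{scope}[xshift=9.8cm]
    \filldraw[fill=blue, fill opacity=0.12, draw=blue!70!black] (-1.8,-1.4) rectangle (0.7,0.5);
    \filldraw[fill=orange, fill opacity=0.18, draw=orange!80!black] (-0.6,-0.45) rectangle (1.8,1.4);
    \draw[dashed, thick] (-1.2,-0.9) rectangle (1.2,0.9);
    \node[org] at (0,0) {};
    \node at (-1.5,-1.13) {$R$};
    \node at (1.5,1.13) {$R'$};
    \node at (0,-1.85) {(c)};
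  \end{scope}
\end{tikzpicture}
\caption{The empty box $B$ is dashed. Panel~(a) shows two opposite quarters containing points of $V$. Panels~(b) and~(c) show the two diagonals of the table in Step~3.}
\label{fig:box}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $\calF$ consist of the rectangles $\bx(W)$ with $W \subseteq V$ and $|W| > |V|/2$. Any two such sets $W$ share a point, so Theorem~\ref{thm:piercing} gives at most three points of $V$ that pierce $\calF$. A rectangle $R$ containing more than half of $V$ contains $\bx(R \cap V) \in \calF$, and hence one of these points.
\end{proof}

Three cannot be replaced by two in Theorem~\ref{thm:net}, because $\varsigma_2^{\calR} \geq 5/9$~\cite[Lem.~9]{AAG}. The same is therefore true of Theorem~\ref{thm:piercing}. Finiteness of $V$ is no restriction in the latter, as one may keep a single point of $V$ for each pair of members. Thus $N(2,2,2) = 3$.

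\section{\texorpdfstring{$\varepsilon$}{epsilon}-nets and Strong Peer Selection}
\label{sec:peer}

The passage from nets to committees is due to de Azevedo and Hennebelle~\cite[Lems.~5.1 and~5.6]{AH}. We prove what we need by a direct calculation, similar to one in~\cite[Lem.~2]{LVS}.

\begin{lemma}
\label{lem:manhattan}
Let $c, s \in \R^2$, and let $W \subseteq \R^2$ be a nonempty finite set with $\|v - c\|_1 < \|v - s\|_1$ for every $v \in W$. Then $s \notin \bx(W)$.
\end{lemma}

\begin{proof}
Translating, changing the sign of a coordinate, and swapping the coordinates all preserve $\ell_1$ distances and bounding boxes. We may therefore assume that $s = (0,0)$ and that $c = (c_1, c_2)$ satisfies $c_1 \geq |c_2|$. If $v = (v_1, v_2)$ has $v_1 \leq 0$, then
\[
\|v - c\|_1 = |v_1| + c_1 + |v_2 - c_2| \geq |v_1| + c_1 + |v_2| - |c_2| \geq \|v - s\|_1,
\]
so $v \notin W$. Hence the first coordinate is positive on $W$, and thus on $\bx(W)$.
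\end{proof}

\begin{theorem}[{\cite[Thm.~5.7]{AH}}]
\label{thm:peer}
Under the $\ell_1$ or the $\ell_\infty$ norm, every nonempty finite set of voters $V \subseteq \R^2$ contains a nonempty committee of size at most three against which no challenger $c \in \R^2$ captures a majority.
\end{theorem}

\begin{proof}
For the $\ell_1$ norm, let $S$ be the net given by Theorem~\ref{thm:net}. It is nonempty because it meets $\bx(V)$. If a challenger captured a majority $W$, then $\bx(W)$ would contain some $s \in S$, contradicting Lemma~\ref{lem:manhattan}.

The linear bijection $T(x,y) = \bigl(\tfrac{x+y}{2}, \tfrac{x-y}{2}\bigr)$ satisfies $\|Tz\|_1 = \|z\|_\infty$ for all $z \in \R^2$. The $\ell_\infty$ case thus follows from the $\ell_1$ case applied to $T(V)$.
\end{proof}

\section{Conclusion}

The three-voter guarantee for planar peer selection under the $\ell_1$ and $\ell_\infty$ norms depends on one property of majority rule, namely that winning coalitions intersect pairwise. The proofs above therefore apply to any nonempty family of nonempty, pairwise intersecting coalitions in place of the majorities. In particular, they cover voters with positive weights, and hence several voters at one location.

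We leave two questions untouched. The first is the exact value of $\varsigma_3^{\calR}$, which lies between $6/13$ and $1/2$~\cite{AH}. Our argument says nothing about thresholds below $1/2$, where two large sets can be disjoint. The second is whether the bound of four for planar $\ell_1$ and $\ell_\infty$ elections with an arbitrary candidate set~\cite{LVS} can be lowered to three. Our committee consists of voters, who need not be candidates in that setting.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI model. No step relies on computer calculation.

\end{document}
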